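# Log-normal top eigenvector of four-dimensional Euclidean random matrices at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the kernel of a Euclidean random matrix is kept fixed and the number $N$ of points grows, the top eigenpair follows that of a Fredholm operator. Much less is known when the cloud is large compared with the range of the kernel, because the spectral gap of this operator then closes. Here we solve the problem in the marginal dimension $d=4$ at weak coupling. The points form a Poisson process of density $\rho$ on a torus of side $L$. The kernel is non-negative, radial, non-increasing and exponentially decaying, and the coupling $\gamma$ is an explicit multiple of $\lim(\log L)/\rho$. For $0<\gamma<\gamma_0$, with $\gamma_0$ depending on the kernel, we prove that the components of the top eigenvector are asymptotically log-normal, although the Fredholm eigenfunction is constant. The inverse participation ratio is asymptotic to $1/[(1-\gamma)N]$. The largest eigenvalue has Gaussian fluctuations of variance $(1-\gamma)^{-1/2}/N$, and the gaps below it are reduced by the factor $(1-\gamma)^{1/4}$. For $\gamma>2/3$ we show that the eigenvector concentrates on a vanishing fraction of the points. The range $\gamma_0\le\gamma\le2/3$ is left open.

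## I. Introduction

Most solvable ensembles of random matrices have independent entries or an invariant law. Euclidean random matrices have neither: their entries $f(x_i-x_j)$ are functions of the positions of $N$ random points. Mézard, Parisi and Zee [1] introduced them to describe amorphous systems, with a short-range kernel $f$ and points of density $\rho$ filling a large box.

Casaburi and Vivo [2] recently studied the top eigenpair of such matrices with the replica method. For a fixed kernel and a fixed distribution of points, they found that the largest eigenvalue and the density $T(u)$ of the top eigenvector's components are given by the principal eigenpair of a Fredholm operator. They also asked for the inverse participation ratio (IPR) of the eigenvector and for the second largest eigenvalue. In the same fixed-kernel regime, there are rigorous results on the spectrum [3], on the fluctuations of the largest eigenvalue [4] and on the eigenvectors of the sinc kernel [5]. Spiked matrices are analysed in [6].

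The description of the eigenvector rests on the spectral gap of the Fredholm operator, and in the setting of [1] this gap closes. On a torus of side $L$ the principal eigenfunction is constant, which suggests $T(u)=\delta(u-1)$. However, the first perturbative correction to a component has variance

$$\frac1{\rho L^d}\sum_{k\ne0}\frac{\hat f(k)^2}{(\hat f(0)-\hat f(k))^2}. \tag{1}$$

This is of order $L^{4-d}/\rho$ for $d<4$, of order $(\log L)/\rho$ for $d=4$, and of order $1/\rho$ for $d>4$. In four dimensions and at density $\rho\propto\log L$, all length scales contribute equally, and one expects every order of perturbation theory to matter.

The special role of $d=4$ at a band edge is familiar from renormalisation-group arguments [7]. In one dimension, a localisation transition of the leading eigenvectors has been established for band random graphs [8]. The closest work to ours concerns the four-dimensional Anderson Hamiltonian with weak Gaussian noise. Gabriel and Rosati [9] analysed the Feynman diagrams of its resolvent and found, in a perturbative regime, Gaussian fluctuations whose variance diverges at a finite coupling; see also [10]. Our central limit theorem for the largest eigenvalue is a counterpart of that result. To our knowledge, the law of the components of the top eigenvector has not been determined in the marginal dimension, for that model or for Euclidean matrices.

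In this work we determine this law, together with the IPR and the leading eigenvalues, when $\rho$ is a sufficiently large multiple of $\log L$. We use neither replicas nor diagrams. We first show that the logarithm of the eigenvector has small mean oscillation at every scale. This allows us to compute its response to one additional point. We then compare two clouds that share a fraction of their points, and obtain a closed, solvable equation for the covariance of the two logarithms.

Several ingredients have precedents. Log-normal limits under marginal disorder were found for directed polymers in [11]. The effective conductivity in Appendix C is that of the Landau–Lifshitz–Matheron formula, which is known for media with separated scales [12]. Correctors are built scale by scale in [13], and the conjugation argument in Appendix A comes from [14].

Section II states the results, and Section III collects the response estimates. Section IV derives $T(u)$, Section V treats the eigenvalues, and Section VI proves localisation at lower density. We conclude in Section VII. The three Appendices contain the proofs of the technical statements.

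## II. Model and results

Let $f:\mathbb R^4\to[0,\infty)$ be radial and non-increasing in $|z|$, with

$$f(z)\le Ce^{-c|z|},\qquad \int f=1,\qquad \kappa:=\frac18\int|z|^2f(z)\,dz. \tag{2}$$

For integer $L$, let $x_1,\dots,x_N$ be a Poisson process of intensity $\rho$ on $\mathbb T=(\mathbb R/L\mathbb Z)^4$, and set

$$X_{ij}=\frac1\rho f_L(x_i-x_j),\qquad f_L(z)=\sum_{n\in\mathbb Z^4}f(z+Ln). \tag{3}$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $X$. Let $\vec v$ be a non-negative top eigenvector with $\|\vec v\|^2=N$, and put $T_N=N^{-1}\sum_i\delta_{v_i}$. We send $L\to\infty$ with

$$\frac{\log L}{2\pi^2\kappa^2\rho}\longrightarrow\gamma\in(0,\infty). \tag{4}$$

**Theorem 1.** *There is $\gamma_0=\gamma_0(f)\in(0,1)$ such that the following holds for $0<\gamma<\gamma_0$. Put $V=-\frac14\log(1-\gamma)$.*

*(i) The measure $T_N$ converges weakly, in probability, to the log-normal density*

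$$T(u)=\frac1{u\sqrt{2\pi V}}\exp\Big\{-\frac{(\log u+V)^2}{2V}\Big\},\qquad u>0. \tag{5}$$

*Moreover, for every real $p$, in probability,*

$$\frac1N\sum_iv_i^p\longrightarrow(1-\gamma)^{-p(p-2)/8}. \tag{6}$$

*(ii) We have $\lambda_1\to1$ in probability, and $\sqrt N(\lambda_1-\mathbb E\lambda_1)$ converges in law to a centred Gaussian of variance $(1-\gamma)^{-1/2}$.*

*(iii) Let $0=\nu_1<\nu_2\le\dots$ be the eigenvalues of $-\Delta$ on the unit torus. For each fixed $k$, in probability, $L^2(\lambda_1-\lambda_k)\to\kappa(1-\gamma)^{1/4}\nu_k$.*

With $p=4$, Eq. (6) says that $\mathrm{IPR}=N^{-2}\sum_iv_i^4$ satisfies $N\cdot\mathrm{IPR}\to(1-\gamma)^{-1}$. The next result shows that this formula fails before its pole is reached.

**Theorem 2.** *If $\gamma>2/3$, there is $\epsilon>0$ such that $\mathbb P(\lambda_1\ge1+\epsilon)\to1$. In probability, $T_N\to\delta_0$, $N\cdot\mathrm{IPR}\to\infty$, and $o(N)$ points carry a fraction $1-o(1)$ of $\|\vec v\|^2$.*

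The standard Gaussian kernel has $\kappa=1/2$. The normalised indicator of the unit ball has $\kappa=1/12$. In the latter case $\vec v$ is the Perron vector of a random geometric graph, and $\gamma=\lim 9(\log N)/D$, where $D$ is the mean degree.

## III. Response of the top eigenpair to one additional point

### A. Notation

Constants $C,c$ depend only on $f$, unless they visibly involve a further fixed parameter. We take $L$ large and, outside Section VI, $\gamma_0$ so small that $\rho\ge\log L$. Objects on $\mathbb T$ are identified with periodic objects on $\mathbb R^4$. Norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathbb T$, and $\langle z\rangle=1+|z|$. For bounded $h$ put

$$h^*(x)=\sup_{|x'-x|\le1}|h(x')|,\qquad \operatorname{osc}h(x)=\sup_{|x'-x|\le1}|h(x')-h(x)|,$$

$$\|h\|_*=\|\operatorname{osc}h\|_\infty+\max_B\operatorname{var}_B(h)^{1/2}.$$

Here $B$ runs over the cubes of the lattice $(\mathbb Z/L\mathbb Z)^4$, and $\operatorname{var}_B$ is the variance of the values on $B$. The seminorm $\|h\|_*$ controls the BMO seminorm. A mollification $\bar h$ at unit scale satisfies $|\nabla\bar h|+|h-\bar h|\le C\operatorname{osc}h$. Hence the Poincaré, Sobolev and Morrey inequalities hold with $\operatorname{osc}h$ in place of $|\nabla h|$.

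Fix a real radial $\hat\chi\in C_c^\infty(\{1<|k|<2\})$ with $\int_0^\infty\hat\chi(sk)^2ds/s=1$, and let $\hat\zeta(k)=1-\int_0^1\hat\chi(sk)^2ds/s$. Writing $\chi_s=s^{-4}\chi(\cdot/s)$, and similarly for other test functions, define

$$h_{[r,r']}=h*\zeta_r-h*\zeta_{r'}=\int_r^{r'}h*\chi_s*\chi_s\,\frac{ds}s. \tag{7}$$

Note that $h*\zeta_L$ is the mean of $h$.

The matrix $X$ represents the operator $h\mapsto f*(h\mu)$ on $L^2(\mu)$, where $\mu=\rho^{-1}\sum_i\delta_{x_i}$. It is useful to allow any finite positive measure $\mu$. Divide $\mathbb T$ into the cells $Q$ of the grid $\delta\mathbb Z^4$, with $1/\delta$ an integer. Call $\mu$ *regular* if $|\mu(Q)/|Q|-1|\le\delta$ for every cell. For small $\delta$ the top eigenvalue $\lambda$ is then simple (Appendix A), and its eigenfunction extends to all of $\mathbb T$ by

$$\lambda\psi=f*(\psi\mu),\qquad\psi=e^\phi,\qquad\int\phi\,dx=0. \tag{8}$$

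We introduce a Markov operator, its reversible probability measure and a source term:

$$Ph=\frac{f*(h\psi\mu)}{\lambda\psi},\qquad\Pi=\frac{\psi^2\mu}{\int\psi^2d\mu},\qquad k_y(x)=\frac{f_L(x-y)\psi(y)}{\lambda\psi(x)}. \tag{9}$$

Let $\mathcal Gg$ be the solution of $(1-P)h=g-\Pi g$ with $\int h\,dx=0$. Put $R(\cdot,y)=\mathcal Gk_y$ and $Rg=\int R(\cdot,y)g(y)\,dy$. Differentiating Eq. (8) shows that $R(\cdot,y)$ is the derivative of $\phi$ when $\mu$ is varied in the direction $\delta_y$.

A *probe of scale* $r\in[1,L]$ is a signed measure $\ell$ such that, for all bounded $h$,

$$|\ell(h)|\le C\|h\|_*,\qquad|\ell(h)|\le Cr^{1-4/q}\|\operatorname{osc}h\|_q\quad(2\le q\le12). \tag{10}$$

By the Poincaré and Hölder inequalities, the following are probes:

- $h*\theta_r(x)$, for a Schwartz function $\theta$ of integral zero (scale $r$);
- $h(x)-h*\zeta(x)$, and $h(x+z)-h(x)$ for fixed $z$ (scale $1$);
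- the covariance of $h$ with a function of bounded variance, over a lattice cube of side $r$ (scale $r$) or over $\mathbb T$ (scale $L$).

A *band of width* $n$ is a sum of $n$ probes, boundedly many in each dyadic range of scales. Thus $n\le C\log L$. For example, $\phi(x)$ is a band of width $O(\log L)$ applied to $\phi$. We write $\Psi_\ell(y)=\ell(R(\cdot,y))$.

### B. Deterministic and probabilistic estimates

Let $D_yF=F(\mu+\delta_y/\rho)-F(\mu)$. Norms of $DF$ are taken in the variable $y$. Call $\mu$ *good* if it is regular and $\|\phi\|_*\le\eta$. Call it *stable* if $\mu+s\delta_y$ is good for all $y$ and all $0\le s\le1/\rho$.

**Proposition 3.** *The constants $\eta,\delta$ can be fixed so that the following holds. Regular measures satisfy $\frac12\le\lambda\le2$ and $\operatorname{osc}\phi\le\eta/10$. Good measures satisfy, for $1\le r\le L$,*

$$\frac{\psi(x)}{\psi(y)}\le C\langle x-y\rangle^{1/20},\qquad e^{2|\phi*\zeta_r(x)-\phi*\zeta_r(0)|}\le C\langle x/r\rangle,\qquad\int e^{8|\phi|}dx\le CL^4, \tag{11}$$

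*and, for $p\in\{\frac43,\frac32,2,3\}$ and $\frac1q=\frac1p-\frac14$,*

$$\|\operatorname{osc}\mathcal Gg\|_q\le C\|g^*\|_p,\qquad\|\operatorname{osc}Rg\|_q\le C\|g\|_p. \tag{12}$$

*Stable measures satisfy, uniformly in $x$ and $y$,*

$$\rho D_y\lambda=(1+O(\rho^{-1}))\frac{\lambda\psi(y)^2}{\int\psi^2d\mu},\qquad\|\rho D\phi(x)\|_4+\|\rho D\phi(x)\|_\infty\le C, \tag{13}$$

$$\|\Psi_\ell\|_2\le C,\qquad\|\rho D\ell(\phi)-\Psi_\ell\|_2\le C/\rho\qquad\text{for a probe }\ell, \tag{14}$$

$$\|\rho D\ell(\phi)\|_2\le C\sqrt n,\qquad\|\rho D\ell(\phi)\|_\infty\le C\qquad\text{for a band of width }n. \tag{15}$$

*If $\phi,\phi'$ belong to two stable measures, and no scale of the band $\ell$ exceeds a scale of the band $\ell'$, then*

$$\rho\int|D_y\ell(\phi)|\,|D_y\ell'(\phi')|\,dy\le C\rho^{-1/2}. \tag{16}$$

*If the added mass is $\epsilon\le1/\rho$, the same bounds hold with $\epsilon^{-1}D$ in place of $\rho D$.*

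The proof is in Appendix A. For the random cloud we adopt one convention: we set $\phi=0$ unless Eq. (8) defines $\phi$ uniquely and every translate of $\phi$ has $\|\cdot\|_*\le2\eta$. This does not affect good measures. The law of $\phi$ is invariant under translations and under the symmetries of the cube. In particular $\mathbb E\phi(x)=0$.

**Proposition 4.** *If $\gamma_0$ is small, the cloud is stable with probability at least $1-e^{-c\rho}$. For every non-random band $\ell$ of width $n$,*

$$\mathbb P(|\ell(\phi)|\ge s)\le Ce^{-c\rho s^2/n},\qquad0\le s\le\sqrt n. \tag{17}$$

The proof is in Appendix B. All variables averaged below have second moments bounded by a fixed power of $L$. After decreasing $\gamma_0$, unstable clouds therefore contribute $O(1/L)$ to each average, and we omit them.

### C. Consequences

For $t\in[0,1]$, form a second cloud by keeping each point with probability $t$ and adding an independent Poisson process of intensity $(1-t)\rho$. A superscript $t$ means evaluation on this cloud. The chaos expansion and Mehler's formula [15, Chapters 18 and 20] give

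$$\operatorname{Cov}(F,G^t)=\rho\int_0^tds\int\mathbb E\big[D_yF\,(D_yG)^s\big]dy, \tag{18}$$

whenever $F,G,DF,DG$ are square integrable. In particular $\operatorname{Var}F\le\rho\,\mathbb E\|DF\|_2^2$. The pair of clouds is a function of one marked Poisson process, in which a new point joins one cloud or both. So Eq. (18) also applies to functions of the pair.

*Independence of scales.* Let $F$ and $G$ be bounded Lipschitz functions of a fixed number of bands of $\phi$ and $\phi^t$. If no scale in $F$ exceeds a scale in $G$, Eqs. (16) and (18) give $\operatorname{Cov}(F,G)\to0$. Bands in disjoint intervals of scales are therefore asymptotically independent.

*Moments.* We always have $|\ell(\phi)|\le Cn$. Hence Eq. (17) gives, for small $\gamma_0$,

$$\mathbb E|\ell(\phi)|^k\le C_k(n/\rho)^{k/2},\qquad\mathbb Ee^{100|\ell(\phi)|}\le C. \tag{19}$$

The exponential bound is needed only for $\phi(x)$ and for the integral in Eq. (7) over a subset of $[1,L]$.

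*Local flatness.* Given a grid, the *lift* of $\mu$ is a pair $(\sigma,\tau)$. The function $\sigma$ equals $\mu(Q)/|Q|$ on each cell $Q$. The measurable map $\tau$ sends each cell into itself and pushes $\sigma\,dx$ forward to $\mu$. For the *fine lift* we use cells of side $1/\lceil\rho^{1/5}\rceil$. Then, uniformly in $x$ and for fixed $z$,

$$\sigma(x)\to1\ \text{in every }L^k(\mathbb P),\qquad\phi(\tau(x+z))-\phi(x)\to0\ \text{in probability}. \tag{20}$$

The first limit is the Poisson law of large numbers. For the second, Eq. (19) gives $\phi(x+z)-\phi(x)\to0$. Moreover, Eqs. (8) and (11) give

$$|\psi(\tau x)/\psi(x)-1|\le C\int\omega(x-y)\langle x-y\rangle\,\mu(dy),$$

where $\omega(z)$ is the oscillation of $f$ within one cell diameter of $z$. The right side has mean $o(1)$, because $f$ is continuous almost everywhere. Inserting Eq. (20) into Eq. (8) at $x=0$ also shows that $\lambda\to1$ in probability.

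## IV. Density of the top eigenvector's components

### A. Gaussian limit

Let $0<\alpha\le1$, $r=L^\alpha$ and $\ell_\alpha(h)=h*\chi_r(0)$. Define $K_L(\alpha,t)=\mathbb E[\phi_{[1,r]}(0)\phi^t(0)]$. By stationarity and Eqs. (7) and (18),

$$K_L(\alpha,t)=\int_0^\alpha\!\!\int_0^t\mathcal K_L,\qquad\mathcal K_L(\alpha,t)=\rho\log L\int\mathbb E\big[D_y\ell_\alpha(\phi)\,(D_y\ell_\alpha(\phi))^t\big]dy. \tag{21}$$

Eq. (14) shows that $\mathcal K_L$ is bounded. Every sequence of values of $L$ thus has a subsequence along which $K_L$ converges uniformly to some $K$. It suffices to work along such a subsequence. Put $V_\alpha=K(\alpha,1)$.

For an integer $m$, let $r_j=r^{j/m}$ and $M=e^{\sqrt{\log L}}$, and define

$$\phi_j=\phi_{[Mr_{j-1},\,r_j/M]}\quad(1\le j\le m),\qquad\Phi=\sum_j\phi_j. \tag{22}$$

The difference $\phi_{[1,r]}(x)-\Phi(x)$ is a band of width $o(\rho)$, so it tends to zero in $L^2(\mathbb P)$.

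**Lemma 5.** *The pair $(\phi_{[1,r]}(0),\phi^t_{[1,r]}(0))$ converges in law to a centred Gaussian pair with variances $V_\alpha$ and covariance $K(\alpha,t)$.*

*Proof.* The difference $\phi(0)-\phi_{[1,r]}(0)$ consists of a probe of scale $1$ and a band with scales at least $r$. Eqs. (16) and (18) therefore give the stated limits of the second moments. For fixed $m$, the pairs $(\phi_j(0),\phi_j^t(0))$ are centred and asymptotically independent. Their third absolute moments are $O(m^{-3/2})$ by Eq. (19). The characteristic function of their sum thus differs from the Gaussian one by $O(m^{-1/2})+o(1)$. Now let $m\to\infty$. ∎

### B. Response at one scale

Rescale the eigenfunction as $\tilde\psi=e^{\phi-\phi*\zeta_r(0)}$. For bounded $|x|/r$, the difference $\log\tilde\psi(x)-\phi_{[1,r]}(x)$ is a sum of two probes. Eqs. (11) and (19) give

$$\log\tilde\psi(x)-\phi_{[1,r]}(x)\to0\ \text{in probability},\qquad\|\tilde\psi(x)^2\|_{L^{20}(\mathbb P)}\le C\langle x/r\rangle. \tag{23}$$

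The limit is uniform for bounded $|x|/r$, and the bound holds for all $x$. Define

$$\mathcal E(w,h)=\lambda\int w\,[(1-P)h]\,\tilde\psi^2d\mu,\qquad\Lambda(x)=\langle x/r\rangle^{-20}.$$

The next lemma, proved in Appendix C, says that at scale $r$ this form has conductivity $\kappa e^{V_\alpha}$.

**Lemma 6.** *Let $\bar w$ be non-random, with $|\nabla^k\bar w|\le C_kr^{-2-k}\Lambda$ for all $k\ge0$. There are a random function $w$ with $|w-\bar w|\le o(r^{-2})\Lambda$, and a random variable $\varepsilon_L\to0$ in probability, such that for all bounded $h$*

$$\Big|\mathcal E(w,h)+\kappa e^{V_\alpha}\int h\,\Delta\bar w\,dx\Big|\le\varepsilon_L\|\operatorname{osc}h\|_4. \tag{24}$$

Take $\alpha<1$, let $\bar w$ be the periodisation of $(-\Delta)^{-1}\chi_r$, and put $h=Rg$ with $g\in L^2$. Since $\int wk_y\tilde\psi^2d\mu=\tilde\psi(y)^2Pw(y)$, we have

$$\mathcal E(w,Rg)=\lambda\int\tilde\psi^2(Pw-\Pi w)\,g\,dy,\qquad-\int Rg\,\Delta\bar w\,dx=\int\Psi_{\ell_\alpha}g\,dy.$$

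By Eq. (12), $\|\operatorname{osc}Rg\|_4\le C\|g\|_2$. Duality in Eq. (24) then yields

$$\|\kappa e^{V_\alpha}\Psi_{\ell_\alpha}-\lambda\tilde\psi^2(Pw-\Pi w)\|_2\le C\varepsilon_L.$$

The term with $\Pi w$ is negligible. Indeed, Eq. (11) bounds its norm by $CL^{-2}\int|w|\tilde\psi^2d\mu$, which has mean $O(r^2/L^2)$. For the other term we use the fine lift:

$$\lambda\tilde\psi(y)^2Pw(y)=\tilde\psi(y)\int f(\tau x-y)\,\tilde\psi(\tau x)\,w(\tau x)\,\sigma(x)\,dx.$$

Eqs. (20) and (23), with dominated convergence, now give

$$\mathbb E\,\big\|\Psi_{\ell_\alpha}-\kappa^{-1}e^{2\phi_{[1,r]}-V_\alpha}\,\bar w\big\|_2^2\to0. \tag{25}$$

Here convergence in probability implies convergence in mean square, because the norms of both terms have bounded fourth moments.

### C. The self-consistent equation

Plancherel's identity gives $\|\bar w\|_2^2\to2\pi^2/(2\pi)^4=1/(8\pi^2)$. Lemma 5 and Eq. (19) give

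$$\mathbb E\exp\{2\phi_{[1,r]}(y)+2\phi^t_{[1,r]}(y)\}\to e^{4V_\alpha+4K(\alpha,t)}.$$

Inserting Eqs. (4), (14) and (25) into Eq. (21), we obtain

$$K(\alpha,t)=\frac\gamma4\int_0^\alpha d\beta\int_0^tds\;e^{4K(\beta,s)+2K(\beta,1)}. \tag{26}$$

By Gronwall's inequality in $\alpha$, this equation has at most one bounded solution. That solution is

$$K(\alpha,t)=-\frac12\log\big(1-t+t\sqrt{1-\gamma\alpha}\big). \tag{27}$$

Indeed, this function vanishes at $\alpha=0$ and at $t=0$, and its mixed derivative is

$$\frac\gamma4\,(1-\gamma\alpha)^{-1/2}\big(1-t+t\sqrt{1-\gamma\alpha}\big)^{-2}.$$

In particular $V_1=V$. Since $\phi(0)-\phi_{[1,L]}(0)$ is a single probe, $(\phi(0),\phi^t(0))$ converges to a centred Gaussian pair $(Z,Z^t)$ with variances $V$ and covariance $K(1,t)$.

### D. From one component to the histogram

Let $g\in C_b^2(\mathbb R^2)$, let $b$ be continuous on the unit torus, and put

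$$F=L^{-4}\int b(x/L)\,g(\phi(x),\phi^t(x))\,dx.$$

Expand $D_yF$ to first order. The linear terms are probes of scale $L$ applied to $D_y\phi$ and $D_y\phi^t$. The remainder has $L^2(dy)$ norm $O(\rho^{-2})$ by Eq. (13). Hence $\operatorname{Var}F=O(1/\rho)$, and

$$F\to\mathbb Eg(Z,Z^t)\int b\qquad\text{in probability}. \tag{28}$$

By Eq. (17) and a union bound over lattice points, $\|\phi\|_\infty\le C\sqrt{\log L}$ with probability tending to one. On this event, Eq. (17) bounds every exponential moment of $\phi(x)$. So Eq. (28) extends to continuous $g$ of exponential growth. By Eq. (20) and regularity, $dx$ may be replaced by $\mu(dx)$ when $g$ depends on $\phi$ alone.

It follows that $N^{-1}\sum_ie^{2\phi(x_i)}\to e^{2V}$, so that $v_i=e^{\phi(x_i)-V+o(1)}$ uniformly in $i$. Therefore $T_N$ and all its moments converge to those of $e^{Z-V}$. This proves Theorem 1(i).

## V. Largest eigenvalue

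### A. Fluctuations

Put $\bar N=\rho L^4$ and $F=\sqrt{\bar N}(\lambda_1-\mathbb E\lambda_1)$, and write $D_yF=\bar N^{-1/2}Y(y)$. By Eqs. (13) and (28), $Y=(1+o(1))e^{2\phi-2V}$ in probability, uniformly in $y$. By Eq. (11), $\int Y^3\le CL^4$ for stable clouds. Eq. (28) then gives

$$L^{-4}\int YY^t\,dy\to e^{4K(1,t)}\qquad\text{in }L^1(\mathbb P).$$

Apply Eq. (18) to $e^{i\xi F}$ and $F$, using $D_ye^{i\xi F}=i\xi e^{i\xi F}D_yF+O(\xi^2|D_yF|^2)$. Locally uniformly in $\xi$,

$$\frac d{d\xi}\mathbb Ee^{i\xi F}=-\xi\,\mathbb Ee^{i\xi F}\int_0^1e^{4K(1,t)}dt+o(1).$$

By Eq. (27), the integral equals $(1-\gamma)^{-1/2}$. Solving this differential equation, and using $N/\bar N\to1$, proves Theorem 1(ii).

### B. Gaps below the largest eigenvalue

The operator $L^2(1-P)$ is self-adjoint on $L^2(\Pi)$, with eigenvalues $\theta_k=L^2(1-\lambda_k/\lambda_1)$. Passing to a further subsequence, we may assume that the countably many limits in probability used below hold almost surely.

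Call a sequence $h=h_L$ *tame* if $\|\operatorname{osc}h\|_4+L^{-2}\|h\|_2$ is bounded. By Rellich's theorem, $h(L\,\cdot)$ then has a subsequential limit $h_\infty$ in $L^4$ of the unit torus. For two such sequences, Eqs. (11) and (28) give

$$L^{-4}\int hh'\psi^2d\mu\to e^{2V}\int h_\infty h'_\infty. \tag{29}$$

Suppose that $L^2(1-P)h=g$, with $h$ and $g$ tame. Apply Lemma 6 with $\alpha=1$ and $\bar w=L^{-2}b(\cdot/L)$, where $b$ runs over a real Fourier basis. Together with Eq. (29), this gives

$$-\kappa e^{-V}\Delta h_\infty=g_\infty. \tag{30}$$

First take $h=L^{-2}\mathcal G[b(\cdot/L)]$, where $-\Delta b=\nu b$ and $\nu>0$. This sequence is tame by Eq. (12), and Eq. (30) gives $h_\infty=e^Vb/(\kappa\nu)$. Using these functions and the constant in the min–max principle, we find $\limsup\theta_k\le\kappa e^{-V}\nu_k$.

Next take an eigenfunction $h$ with eigenvalue $\theta_j$, $j\le k$. Extend it to $\mathbb T$ by $h=Ph/(1-\theta_jL^{-2})$, and normalise it by $\|h^*\|_2=L^2$. It is tame by Eq. (12), and $\|h_\infty\|_2=1$. By Eqs. (29) and (30), the first $k$ eigenfunctions converge to orthonormal eigenfunctions of $-\kappa e^{-V}\Delta$. Hence $\liminf\theta_k\ge\kappa e^{-V}\nu_k$. Since $e^{-V}=(1-\gamma)^{1/4}$, Theorem 1(iii) follows.

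## VI. Localisation at lower density

We prove Theorem 2 by a Lifshitz-type argument. The sharp Sobolev constant in $\mathbb R^4$ [16] is

$$S_4=\inf_{g\in C_c^\infty}\frac{\|\nabla g\|_2^2}{\|g\|_4^2}=\sqrt{32\pi^2/3}.$$

By Eq. (4), $\frac12\kappa^2S_4^2\rho\sim\frac8{3\gamma}\log L$, and $\frac8{3\gamma}<4$ when $\gamma>2/3$. Choose a near-minimiser $g\in C_c^\infty$ and a positive multiple $W$ of $g^2$, with $\|W\|_2$ slightly above $\kappa S_4$. We can then arrange that

$$\int Wg^2>\kappa\int|\nabla g|^2,\qquad\lim\frac{\rho\|W\|_2^2}{2\log L}<4.$$

Let $\varrho=1+s^{-2}W(\cdot/s)$. If the intensity is changed to $\rho\varrho$, the Rayleigh quotient of the vector $(g_s(x_i)/\varrho(x_i))_i$ converges in probability to

$$\frac{\int g_s\,(f*g_s)}{\int g_s^2/\varrho}=1+\frac{\int Wg^2-\kappa\int|\nabla g|^2+o_{s\to\infty}(1)}{s^2\int g^2}.$$

Fix $s$ so that this number equals $1+2\epsilon$ with $\epsilon>0$.

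The change of intensity has relative entropy $\rho\int(\varrho\log\varrho-\varrho+1)\le\rho\|W\|_2^2/2$. Under the original law, the quotient therefore exceeds $1+\epsilon$ with probability at least $\exp\{-\rho(\|W\|_2^2/2+o(1))\}$, which is much larger than $L^{-4}$. This event depends only on the points in a fixed box, and the torus contains of order $L^4$ disjoint translates of that box. Hence $\mathbb P(\lambda_1\ge1+\epsilon)\to1$.

For fixed $k$ we have $\mathbb E\|X^k\vec1\|^2=\rho L^4+O(L^4)$, where the error comes from paths that repeat a point. On the other hand,

$$\Big(\frac1N\sum_iv_i\Big)^2\le\lambda_1^{-2k}\,\frac{\|X^k\vec1\|^2}N.$$

Sending $L\to\infty$ and then $k\to\infty$ gives $N^{-1}\sum_iv_i\to0$ in probability. Thus $T_N\to\delta_0$, and $N^{-1}\sum_iv_i^4\to\infty$ by Hölder's inequality. There are $o(N)$ points with $v_i>1$, and the others contribute at most $\sum_iv_i=o(N)$ to $\|\vec v\|^2$. This proves Theorem 2.

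## VII. Conclusion

For short-range kernels in four dimensions, at a density equal to a large multiple of $\log L$, the Fredholm operator still predicts the limit of the largest eigenvalue. It no longer predicts the eigenvector. The density $T(u)$, the IPR, the fluctuations of $\lambda_1$ and the gaps below it all follow from the single equation (26).

The constant $\gamma_0$ is not explicit, and we prove nothing for $\gamma_0\le\gamma\le2/3$. Smallness of $\gamma$ enters only through the a priori estimates. We conjecture that Theorem 1 holds until the first dense cluster produces an eigenvalue separated from $1$. By Theorem 2, $N\cdot\mathrm{IPR}$ would then jump to infinity from a value not exceeding $3$.

## Appendix A: Proof of Proposition 3

**Regular measures.** For small $\delta$ the kernel is positive between neighbouring cells. By the Perron–Frobenius theorem, $\lambda$ is simple, and $\psi$ is bounded above and below. The operator $h\mapsto f*(h\mu)$ has the same non-zero spectrum on bounded functions as on $L^2(\mu)$, and it is linear in $\mu$. So $\mathcal G$ is well defined, and $\phi$ is differentiable in the supremum norm along segments of regular measures. Also, $\lambda$ lies between the infimum and the supremum of $f*\mu$, which both tend to $1$ as $\delta\to0$.

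We claim that $\|\operatorname{osc}\phi\|_\infty\to0$ as $\delta\to0$, uniformly in $L$ and $\mu$. Suppose not. Moving along the segment from $\mu$ to Lebesgue measure, we find $\delta_n\to0$ and regular measures $\mu_n$ with $\|\operatorname{osc}\phi_n\|_\infty=\epsilon_0$, where $\epsilon_0>0$ is fixed and as small as we like.

Translate and normalise so that $\operatorname{osc}\phi_n(0)\ge\epsilon_0/2$ and $\psi_n(0)=1$. Then $\psi_n^{\pm1}\le e^{\epsilon_0\langle x\rangle}$. Along a subsequence, $\psi_n\mu_n$ converges vaguely to an absolutely continuous measure. By Eq. (8), $\psi_n$ converges locally uniformly to a positive, non-constant solution of $\psi=f*\psi$.

The Choquet–Deny theorem [17] states that every positive solution is a mixture of exponentials $e^{k\cdot x}$ with $\int f(z)e^{-k\cdot z}dz=1$. Since $f$ is even, only $k=0$ qualifies. This contradiction proves the claim.

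For small $\eta$, Eq. (11) follows from the John–Nirenberg inequality and the logarithmic growth of the averages of a BMO function.

**Weighted bounds.** Let $1<p<4$ and $\frac1q=\frac1p-\frac14$. We use the following consequence of the John–Nirenberg inequality and of the weighted inequalities of Coifman–Fefferman and Muckenhoupt–Wheeden [18]. If a complex function $b$ has sufficiently small BMO seminorm, then

$$\|e^{-b}\nabla^2\Delta^{-1}e^b\|_{q\to q}+\|e^{-b}\nabla\Delta^{-1}e^b\|_{p\to q}\le C.$$

By scaling, the constants do not depend on $L$.

Let $G=(1-f*)^{-1}$ on functions of mean zero. Its symbol is

$$\frac1{1-\hat f}=1+\hat f+\frac{\hat f^2(1-\hat\zeta)}{1-\hat f}+\frac{\hat f^2\hat\zeta|k|^2}{1-\hat f}\cdot\frac1{|k|^2}.$$

All derivatives of $\hat f$ lie in $L^2\cap L^\infty$, and $|k|^2/(1-\hat f)$ is smooth because $f$ is radial. Hence $G=1+A_1+A_2\Delta^{-1}$, where $A_1$ and $A_2$ are convolutions with bounded, rapidly decaying kernels.

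Put $\nabla_zh=h(\cdot+z)-h=\int_0^1z\cdot\nabla h(\cdot+sz)\,ds$, and $\Gamma_{zz'}=\nabla_zG\nabla_{z'}^*$. For small $\|b\|_*$ we have $|e^{b(x)-b(y)}|\le C\langle x-y\rangle$. So for $|z|\le1$,

$$\|e^{-b}\Gamma_{zz'}e^b\|_{q\to q}\le C\langle z'\rangle^2,\qquad\|e^{-b}\nabla_zG(e^bg)\|_q\le C(\|g\|_p+\|g\|_q). \tag{A1}$$

As in [14], apply the Schwarz lemma to the analytic map $s\mapsto e^{-s\phi}\Gamma_{zz'}e^{s\phi}$ on the disc $|s|\le c/\eta$. For $\Gamma^\phi_{zz'}=e^{-2\phi}\Gamma_{zz'}e^{2\phi}$ this gives

$$\|\Gamma^\phi_{zz'}-\Gamma_{zz'}\|_{q\to q}\le C\eta\langle z'\rangle^2. \tag{A2}$$

**Proof of Eq. (12).** Use the lift on the grid of side $\delta$, and define

$$a(x,z)=\sigma(x)\,\sigma(x+z)\,\psi(\tau x)\,\psi(\tau(x+z))\,f(\tau(x+z)-\tau x). \tag{A3}$$

Then $a(x,z)=a(x+z,-z)$. Write $a=e^{2\phi(x)}[f(z)+a_1(x,z)]$. By the claim above and dominated convergence,

$$\epsilon_1:=\int\|a_1(\cdot,z)\|_\infty\langle z\rangle^3dz\to0\qquad\text{as }\delta\to0.$$

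Let $h=\mathcal Gg$ and $H=h\circ\tau$. By Hölder's inequality and Eq. (11), $|\Pi g|\le CL^{-4/p}\|g^*\|_p$, so we may assume $\Pi g=0$. Multiplying $(1-P)h(\tau x)=g(\tau x)$ by $\lambda\sigma(x)\psi(\tau x)^2$ gives

$$\frac12\int\nabla_{z'}^*\big[a(\cdot,z')\nabla_{z'}H\big]dz'=e^{2\phi}\tilde g,\qquad|\tilde g|\le Cg^*.$$

Apply $e^{-2\phi}\nabla_zG$, and subtract the identity $\frac12\int f(z')\Gamma_{zz'}\nabla_{z'}H\,dz'=\nabla_zH$. The result is

$$\nabla_zH=e^{-2\phi}\nabla_zG(e^{2\phi}\tilde g)-\frac12\int\Big[f(z')(\Gamma^\phi_{zz'}-\Gamma_{zz'})+\Gamma^\phi_{zz'}a_1(\cdot,z')\Big]\nabla_{z'}H\,dz'.$$

Let $A=\sup_{|z|\le1}\|\nabla_zH\|_q$, so that $\|\nabla_{z'}H\|_q\le\langle z'\rangle A$. Since $\|g^*\|_q\le C\|g^*\|_p$, Eqs. (A1) and (A2) give

$$A\le C\|g^*\|_p+C(\eta+\epsilon_1)A.$$

We fix $\eta$, and then $\delta$, so that the last term can be absorbed.

From $h=g+Ph$ we get $\operatorname{osc}h\le2g^*+C\int e^{-c|z|}|\nabla_zH|\,dz$. This proves the first bound in Eq. (12). The second follows because $k_y(x)\le Ce^{-c|x-y|}$.

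**One additional point.** The Sobolev and Morrey inequalities turn Eq. (12) into

$$\|(\mathcal Gg)^*\|_4+\|\mathcal Gg\|_\infty\le C\|g^*\|_{4/3},\qquad\|\mathcal Gg\|_\infty\le CL^{2/3}\|g^*\|_3. \tag{A4}$$

Consequently, using duality for the last term,

$$|R(x,y)|+\|\operatorname{osc}R(\cdot,y)\|_2+\|R(\cdot,y)^*\|_4+\|R(x,\cdot)\|_4\le C. \tag{A5}$$

Add the mass $\epsilon\le1/\rho$ at $y$ to a stable measure, and denote the new eigenpair by $(\lambda',\psi')$. Integrating Eq. (A5) along the segment gives

$$\|D_y\phi\|_\infty+\|\operatorname{osc}D_y\phi\|_2\le C\epsilon, \tag{A6}$$

with norms in $x$. Let $h$ be the multiple of $\psi'/\psi$ with mean one, so that $h=1+O(\epsilon)$. With $\theta=\lambda'/\lambda-1$, Eq. (8) reads

$$(1+\theta)h=Ph+\epsilon h(y)k_y.$$

Applying $\Pi$ gives $\theta\,\Pi h=\epsilon h(y)\psi(y)^2/\int\psi^2d\mu$. This is the first part of Eq. (13). With Eq. (11) it also shows that $|\theta|\le CL^{-3.9}$. Applying $\mathcal G$ gives

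$$h-1=\epsilon h(y)R(\cdot,y)-\theta\,\mathcal G(h-1).$$

The first bound in Eq. (A4), with $\|\cdot\|_{4/3}\le L^2\|\cdot\|_4$, implies $\|(h-1)^*\|_4\le C\epsilon$. The second then gives $\|\mathcal G(h-1)\|_\infty\le C\epsilon L$. Therefore

$$\epsilon^{-1}\log h(x)=h(y)R(x,y)+O\big(\epsilon R(x,y)^2+L^{-5/2}\big). \tag{A7}$$

By Eq. (A5), the error has $L^2(dy)$ norm $O(1/\rho)$, uniformly in $x$. Since $D_y\phi$ is $\log h$ minus its mean, the rest of Eq. (13) follows.

**Probes and bands.** For a probe of scale $r$, Eqs. (10) and (12) give by duality

$$\|\Psi_\ell\|_{3/2}\le Cr^{2/3},\qquad\|\Psi_\ell\|_2\le C,\qquad\|\Psi_\ell\|_3\le Cr^{-2/3}.$$

Probes annihilate constants and have bounded total variation, so Eq. (A7) proves Eq. (14).

For two probes of scales $r\le r'$, Hölder's inequality gives $\int|\Psi_\ell||\Psi_{\ell'}|\le C(r/r')^{2/3}$, even if the two responses belong to different measures. In a band, the errors in Eq. (14) add up to at most $Cn/\rho\le C$ in $L^2$. Summing over scales proves Eq. (16) and the first part of Eq. (15). The second part follows from Eq. (A6) and from Eq. (10) with $q=2$. ∎

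## Appendix B: Proof of Proposition 4

We use Wu's inequality [19, Proposition 3.1], applied to $\pm F$. If a Poisson functional satisfies $\|DF\|_\infty\le\beta$ and $\rho\|DF\|_2^2\le A$ almost surely, then

$$\mathbb P(|F-\mathbb EF|>x)\le2\exp\Big\{-\frac x{2\beta}\log\Big(1+\frac{\beta x}A\Big)\Big\}. \tag{B1}$$

**A cutoff.** Interpolate between Lebesgue measure and the cloud by $\mu_s=(1-s)\,dx+s\mu$, for $0\le s\le1$. A new point adds the mass $s/\rho$. For a regular measure, let $(\xi_i)$ list the numbers

$$\operatorname{var}_B(\phi)/\eta^2\qquad\text{and}\qquad\big|\mu_s(Q)/|Q|-1\big|/\delta,$$

over all lattice cubes $B$ and cells $Q$. Here $\phi$ is given by Eq. (8) for $\mu_s$. There are at most $L^6$ such numbers. Put $S=\rho^{-1}\log\sum_ie^{\rho\xi_i}$, and $S=\infty$ for irregular measures. Then, for regular measures,

$$\max_i\xi_i\le S\le\max_i\xi_i+C\gamma.$$

Let $\Theta$ equal $1$ for $S\le\frac18$ and $0$ for $S\ge\frac14$, and be linear in $S$ in between.

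If $S\le\frac12$, then $\|\phi\|_*\le0.81\eta$. By Eq. (A5) and continuity, the measure remains good while a mass at most $1/\rho$ is added or removed, and each $\xi_i$ changes by $O(1/\rho)$. Such a measure is therefore stable. It also follows that if $S>\frac12$, then $\Theta$ vanishes both before and after adding a point.

Suppose that $S\le\frac12$. We have

$$D_y\operatorname{var}_B(\phi)=2\operatorname{cov}_B(\phi,D_y\phi)+\operatorname{var}_B(D_y\phi).$$

Eqs. (13) and (14) give $\|D\xi_i\|_2\le C/\rho$ for cubes, and the same bound is immediate for cells. By the mean value theorem, $|D_yS|\le C\sum_ip_i|D_y\xi_i|$, with probability weights $p_i\propto e^{\rho\xi_i}$ that do not depend on $y$. Hence, for all configurations and for $F=\Theta$ or $F=\Theta\xi_i$,

$$\|DF\|_2+\|DF\|_\infty\le C/\rho. \tag{B2}$$

**Small means.** For lattice points $x,x'$, let $Y$ be $\Theta$ times the truncation of $\phi(x)-\phi(x')$ to $[-1,1]$. The point reflection exchanging $x$ and $x'$ shows that $\mathbb EY=0$. Eqs. (15), (18) and (B2) then give

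$$\mathbb EY^2\le C(\log L)/\rho\le C\gamma.$$

For good measures, the average of $|\phi(x)-\phi(x')|^4$ over $B\times B$ is bounded, by the John–Nirenberg inequality. The Cauchy–Schwarz inequality therefore gives $\mathbb E[\Theta\xi_i]\le C\sqrt\gamma$ for cubes. For cells the mean is $O(\rho^{-1/2})$.

**Continuity in $s$.** Let $\gamma_0$ be small. If $\frac14\le\Theta<1$, then some $\xi_i\ge\frac1{10}$, so that $\Theta\xi_i\ge\frac1{40}$. By Eqs. (B1) and (B2), uniformly in $s$,

$$\mathbb P\big(\tfrac14\le\Theta<1\big)\le2L^6e^{-c\rho},\qquad\mathbb P\big(|\Theta-\mathbb E\Theta|>\tfrac14\big)\le2e^{-c\rho}.$$

These two bounds exclude $\mathbb E\Theta=\frac12$. But $\mathbb E\Theta$ is continuous in $s$ and equals $1$ at $s=0$. Hence $\mathbb E\Theta>\frac12$ at $s=1$. The same two bounds now give $\mathbb P(\Theta<1)\le e^{-c\rho/2}$, which proves the first assertion.

**Tails.** We have $\mathbb E\ell(\phi)=0$, and $\operatorname{Var}\ell(\phi)\le Cn/\rho$ by Eqs. (15) and (18). Let $F$ be $\Theta$ times the truncation of $\ell(\phi)$ to $[-\sqrt n,\sqrt n]$. Then

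$$|\mathbb EF|\le C\sqrt{n/\rho},\qquad\|DF\|_2+\|DF\|_\infty\le C\sqrt n/\rho.$$

Eq. (B1) gives Eq. (17). ∎

## Appendix C: Proof of Lemma 6

Fix $m$ and use the blocks $\phi_j$ of Eq. (22). Define

$$\mathbf b_j=\nabla\Delta^{-1}\phi_j,\qquad\mathsf H_j=\nabla\mathbf b_j,\qquad\mathsf E_j=I-2\mathsf H_j,\qquad\mathsf J_j=(1+2\phi_j)I-2\mathsf H_j,$$

and put $\mathsf E=\mathsf E_1\cdots\mathsf E_m$ and $\mathsf J=\mathsf J_1\cdots\mathsf J_m$.

**A potential and a current.** Start from $w_{m+1}=\bar w$ and $\mathbf q_{m+1}=\nabla\bar w$, and define recursively

$$w_j=w_{j+1}-2\,\mathbf b_j\cdot\nabla w_{j+1},\qquad\mathbf q_j=\mathbf q_{j+1}+2\sum_{i=1}^4\partial_i\big(b_{j,i}\,\mathbf q_{j+1}-q_{j+1,i}\,\mathbf b_j\big).$$

Set $w=w_1$ and $\mathbf q=\mathbf q_1$. By antisymmetry, $\operatorname{div}\mathbf q=\Delta\bar w$.

Since $\|\phi\|_*\le2\eta$, Eq. (7) gives the deterministic bounds

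$$|\mathbf b_j|\le Cr_j/M,\qquad|\nabla\mathbf b_j|\le C\log L,\qquad|\nabla^k\mathbf b_j|\le C_k(Mr_{j-1})^{1-k}\quad(k\ge2).$$

By downward induction and the Leibniz rule, the $k$-th derivatives of $\nabla w_{j+1}$ and $\mathbf q_{j+1}$ are at most $C_{k,m}(\log L)^{m-j}r_j^{-k}r^{-3}\Lambda$. Each term with an undifferentiated $\mathbf b_j$ gains a factor $1/M$, which beats every power of $\log L$. Thus

$$|w-\bar w|\le o(r^{-2})\Lambda,\qquad|\nabla w-\mathsf E\nabla\bar w|+|\mathbf q-\mathsf J\nabla\bar w|+|\nabla^2w|\le o(r^{-3})\Lambda. \tag{C1}$$

**Matching the two.** Let $s_j=\mathbb E\phi_j(0)^2$, so that $\sum_js_j\to V_\alpha$. We have $\operatorname{tr}\mathsf H_j=\phi_j$. Stationarity and Parseval's identity give $\mathbb E\operatorname{tr}\mathsf H_j^2=s_j$. Moreover,

$$\tfrac14\operatorname{tr}\mathsf E_j^2=1-\phi_j+\operatorname{tr}\mathsf H_j^2,\qquad\tfrac14\operatorname{tr}\mathsf J_j^2=1+3\phi_j+2\phi_j^2+\operatorname{tr}\mathsf H_j^2,$$

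$$\tfrac14\operatorname{tr}\mathsf E_j\mathsf J_j=1+\phi_j-\phi_j^2+\operatorname{tr}\mathsf H_j^2.$$

By cubic symmetry, the three averages below are multiples of the identity. The entries of $\mathsf H_j$ are bands of width $O(\rho/m)$. A Taylor expansion and Eq. (19) therefore give

$$\mathbb E[e^{2\phi_j}\mathsf E_j^2]=(1+s_j+O(m^{-3/2}))I,\qquad\mathbb E[e^{-2\phi_j}\mathsf J_j^2]=(1-s_j+O(m^{-3/2}))I,\qquad\mathbb E[\mathsf E_j\mathsf J_j]=I.$$

The matrices $\mathsf H_j$ are asymptotically independent, and Eq. (19) supplies uniform integrability. We may thus average over $j=1,\dots,m$ in turn. For a unit vector $\xi$,

$$\mathbb E\big|e^\Phi\mathsf E\xi-e^{V_\alpha-\Phi}\mathsf J\xi\big|^2=e^{V_\alpha}+e^{2V_\alpha}e^{-V_\alpha}-2e^{V_\alpha}+O(m^{-1/2})+o(1).$$

The main terms cancel. Since $e^\Phi$ is bounded in $L^4(\mathbb P)$ uniformly in $m$, Hölder's inequality gives

$$\limsup_{L\to\infty}\big\|e^{2\Phi}\mathsf E-e^{V_\alpha}\mathsf J\big\|_{L^{4/3}(\mathbb P)}\le Cm^{-1/4}, \tag{C2}$$

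with $C$ independent of $m$.

**The weak equation.** Define $a(x,z)$ by Eq. (A3), now with the fine lift and with $\tilde\psi$ in place of $\psi$. With $H=h\circ\tau$ we have exactly

$$\mathcal E(w,h)=\frac12\iint a(x,z)\,\nabla_z(w\circ\tau)(x)\,\nabla_zH(x)\,dx\,dz.$$

By Eqs. (20) and (23), $a(x,z)e^{-2\Phi(x)}\to f(z)$ in probability, for almost every $z$ and uniformly for bounded $|x|/r$. On stable clouds, $a(x,z)$ has $L^{10}(\mathbb P)$ norm at most $Ce^{-c|z|}\langle x/r\rangle$. By Eq. (C1) and Taylor's formula,

$$\nabla_z(w\circ\tau)=(z+o(1))\cdot\mathsf E\nabla\bar w+o(r^{-3})\langle z\rangle^{22}\Lambda.$$

Put

$$\mathcal R(x,z)=a(x,z)\nabla_z(w\circ\tau)(x)-e^{V_\alpha}f(z)\,z\cdot\mathbf q(x).$$

Since $\|r^{-3}\langle x/r\rangle\Lambda\|_{4/3}\le C$, Eqs. (C1) and (C2) and dominated convergence yield

$$\limsup_{L\to\infty}\mathbb E\int\langle z\rangle\,\|\mathcal R(\cdot,z)\|_{4/3}\,dz\le Cm^{-1/4}.$$

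Also $\|\nabla_zH\|_4\le C\langle z\rangle\|\operatorname{osc}h\|_4$. The contribution of $\mathcal R$ to $\mathcal E(w,h)$ is therefore at most $\|\operatorname{osc}h\|_4$ times a random variable that does not depend on $h$ and has mean $O(m^{-1/4})+o(1)$.

To evaluate the main term, let $F(z)=\frac12\int_{|z|}^\infty sf(s)\,ds$, where $f(s)$ is the radial profile. Then $\nabla F=-\frac12zf(z)$ and $\int F=\kappa$, so

$$\frac12\iint f(z)\,z\cdot\mathbf q(x)\,\nabla_zH(x)\,dx\,dz=\int\mathbf q\cdot\nabla(F*H)\,dx=-\int(F*H)\,\Delta\bar w\,dx.$$

Finally, $\|F*H-\kappa h\|_4\le C\|\operatorname{osc}h\|_4$ and $\|\Delta\bar w\|_{4/3}\le C/r$. Letting $m\to\infty$ sufficiently slowly with $L$ proves Eq. (24). ∎
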